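# Sensitivity analysis under stable $f$-sensitivity models: a reverse Hölder perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-sensitivity model of Jin, Ren and Zhou (2022) bounds, within each covariate stratum, an $f$-divergence between the treated and control distributions of an unmeasured confounder. We ask what follows if the bound would still hold after adjusting for a noisy measurement of that confounder, whatever the noise level. The logistic example that motivated the model has this property, but the model's worst-case confounders often do not.

We show that the property makes the selection odds ratio a reverse Hölder weight. For every $f$, the largest counterfactual risk of an event with observed probability $p$ becomes $p^{\gamma+o(1)}$ for an explicit hazard ratio $\gamma$. Under one-directional Kullback–Leibler (KL) and $\chi^2$ constraints, the sharp bound on a counterfactual mean is the value of a convex program. For KL we obtain closed forms for rare binary outcomes, outcomes with decreasing hazard, and log-concave outcomes. In the last case the original bound is unchanged, while in the second it can fall from infinity to a finite value. For bounded outcomes in one stratum, the minimax error of estimating the KL bound improves from order at least $1/\log n$ to exactly $n^{-\min\{\gamma,1/2\}}$.

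## 1 Introduction

An association found in observational data may be the work of a variable that nobody recorded. Sensitivity analysis asks how strong that variable would have to be. In its first application, Cornfield et al. (1959) argued that a gene could explain the ninefold risk of lung cancer in smokers only if it were nine times as common among them. The argument has the same force however rare the disease is.

We use potential outcomes. Let $X$ be the covariates, $U\in\mathbb R^k$ an unmeasured confounder, $T\in\{0,1\}$ the treatment, and $Y=Y(T)$ the observed outcome. The dimension $k\ge1$ is arbitrary.

**Assumption 1.** $(Y(1),Y(0))\perp\!\!\!\perp T\mid X,U$, and $0<\mathbb P(T=1\mid X,U)<1$ almost surely. The functions $\mathbb E[\,|Y|\mid X,T=t]$ are integrable.

Selection bias is described by the odds ratio
$$\mathrm{OR}(x,u)=\frac{\mathbb P(T=1\mid x)/\mathbb P(T=0\mid x)}{\mathbb P(T=1\mid x,u)/\mathbb P(T=0\mid x,u)} .$$
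The models of Rosenbaum (1987) and Tan (2006) keep it bounded, which excludes even a logistic model with a Gaussian confounder. Jin, Ren and Zhou (2022), henceforth JRZ, require only that an average of $f(\mathrm{OR})$ be at most $\rho$ in each stratum of $X$. This freedom is costly when the outcome is rare.

**Example 1.** Take no covariates, and code not smoking as $T=1$. Suppose the disease has risk $p$ in non-smokers and $9p$ in smokers. A gene $U\in\{0,1\}$ that fully determines the disease explains the association. Its KL divergence between the groups is about $(9\log 9-8)p$, or $0.0012$ at $p=10^{-4}$. On this scale, a ninefold risk of a rare disease is explained by almost no confounding. $\square$

Now suppose a noisy test for the gene were added to the covariates. Among people with an ambiguous test result, the divergence would be hundreds of times larger. An analyst who regards $\rho$ as a limit on residual confounding would probably assert the same limit after adding the test. This raises the question of the paper: *what does the $f$-sensitivity model imply if it survives adjustment for noisy measurements of the confounder?*

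Our contributions are as follows.

- *Sharp identification.* The requirement forces the divergence bound to hold within each tail of the odds ratio. For one-directional KL, $\chi^2$ and other Cressie–Read constraints, it forces nothing more (Theorem 1).
- *A power law for every $f$.* The worst case for rare events is a proportional hazards shift, and we find its exact exponent (Theorem 2).
- *Explicit bounds.* For KL, the Donsker–Varadhan inequality improves to one of Hölder type (Theorem 3). This yields closed forms (Theorem 4). The value of $\rho$ needed in Example 1 rises from order $p$ to order $1/\log^2(1/p)$.
- *Estimation rates.* In one stratum, the sharp KL bound for bounded outcomes is uniformly estimable at the root-$n$ rate exactly when $\rho\le1-\log2$ (Theorem 5).

## 2 The stable $f$-sensitivity model

### 2.1 The stable $(f,\rho)$-selection condition

Fix $\rho>0$ and a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Subtracting a multiple of $t-1$ changes no divergence, so we take $f\ge0$.

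Fix a covariate value $x$. Let $P$ and $Q$ be the laws of $(U,Y(1))$ given $(X=x,T=1)$ and $(X=x,T=0)$. Then $L:=\mathrm{OR}(x,U)=dQ/dP$. For a positive integrable variable $V$ with law $\mu$, put
$$d(\mu)=\max_{g\in\mathcal F}\ \mathbb E\, g(V/\mathbb EV).$$
We allow two versions:

- *Two-directional:* $\mathcal F=\{f,\ t\mapsto tf(1/t)\}$. This is JRZ's Definition 1.
- *One-directional:* $\mathcal F=\{f\}$. This is the version from which JRZ compute their bounds.

The $(f,\rho)$-selection condition says that the law of $L$ under $P$ has $d\le\rho$ for almost all $x$. Statements below cover both versions unless one is named.

**Definition 1.** Let $W_\sigma=U+\sigma Z$, where $Z\sim N(0,I_k)$ is independent of all other variables. The *stable* $(f,\rho)$-selection condition holds if, for every $\sigma>0$, the $(f,\rho)$-selection condition holds with $(X,W_\sigma)$ in place of $X$.

The measurements are hypothetical and need not be observed. By Bayes' rule, the odds ratio after adjustment is $L/\mathbb E_P[L\mid W_\sigma]$. Let $\mu_{z,\sigma}$ be the law of $L$ when $P$ is reweighted by $\exp(-|u-z|^2/2\sigma^2)$. Definition 1 then reads
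$$d(\mu_{z,\sigma})\le\rho\qquad\text{for all }z\in\mathbb R^k,\ \sigma>0, \tag{1}$$
for almost all $x$. Here Fatou's lemma extends the inequality from a dense set of $(z,\sigma)$ to all of them. Letting $\sigma\to\infty$ recovers the original condition.

**Example 1 (continued).** As $z$ varies, $\mu_{z,\sigma}$ runs through all nondegenerate laws on the two values of $L$, whose ratio is about $9$. The largest KL divergence among them is about $0.57$. The gene is therefore far from stable at $\rho=0.0012$. $\square$

**Remark 1.** Definition 1 relies on JRZ's choice to bound the divergence in every stratum. If the KL constraint were only averaged over $W_\sigma$ under $Q$, the chain rule would make it automatic.

### 2.2 Comparison with other sensitivity models

The stable model lies between those of Rosenbaum and JRZ. If $L(u)/L(u')\le\Gamma$ for all $u,u'$, every adjusted odds ratio lies in $[1/\Gamma,\Gamma]$. Hence (1) holds with $\rho=\max\{f(\Gamma),f(1/\Gamma)\}$.

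Unbounded odds ratios are still allowed. As in JRZ's motivating example, let $U\mid X\sim N(0,I_k)$ and $\operatorname{logit}\mathbb P(T=1\mid X,U)=c(X)+\delta^\top U$. Given $(X,W_\sigma,T=1)$, the law of $U$ and all its exponential tilts are $1$-strongly log-concave. By the Brascamp–Lieb inequality, the cumulant function $K$ of $-\delta^\top U$ satisfies $K''\le|\delta|^2$. The two KL divergences equal $\int_0^1tK''(t)\,dt$ and $\int_0^1(1-t)K''(t)\,dt$. This confounder is therefore stable with $\rho=|\delta|^2/2$.

### 2.3 Distributional shifts under the stable model

A *profile* is a nonincreasing $w:(0,1)\to(0,\infty)$ with integral one. Its *curve* is $G(u)=\int_0^uw$. The profile of a confounder is the nonincreasing rearrangement of $L$ under $P$. By the Neyman–Pearson lemma, $Q(A)\le G(P(A))$ for every event $A$.

For an interval $I\subset(0,1)$, let $\mu_I$ be the law of $w(s)$ for $s$ uniform on $I$, and let $w_I$ be its mean. A *tail* is an interval $(0,u)$ or $(u,1)$, including $(0,1)$ itself. Define
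$$\mathcal W=\{\text{profiles }w:\ d(\mu_I)\le\rho\text{ for every tail }I\}.$$

**Lemma 1.** *The profile of a stable confounder belongs to $\mathcal W$.*

*Proof.* Work under $P$. Let $\xi_t=tU+B_t$ for an independent Brownian motion $B$, and let $\mathcal H_t$ be the filtration of $\xi$. The law of $L$ given $\mathcal H_t$ is $\mu_{z,\sigma}$ with $z=\xi_t/t$ and $\sigma=t^{-1/2}$. Hence $M_t=\mathbb E[L\mid\mathcal H_t]$ is continuous for $t>0$.

As $t\to\infty$, we have $\xi_t/t\to U$ and so $M_t\to L$. As $t\downarrow0$, we have $M_t\to1$ by Blumenthal's zero–one law, since the law of $\xi$ on $[0,1]$ is absolutely continuous with respect to Wiener measure.

The tail $(0,1)$ is covered by the original condition. Fix $g\in\mathcal F$ and a tail $I=(0,u)$, $u<1$, on which $w$ is not constant. Put $\lambda=w_I>1$ and $c=w(u)<\lambda$. Let $A$ be the event that $M$ hits $\lambda$. By continuity, $A\supset\{L>\lambda\}$. Optional stopping at the hitting time, applied to $L$ and to truncations of $g(L/\lambda)$, gives together with (1)
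$$\mathbb E[L;A]=\lambda P(A),\qquad \mathbb E[g(L/\lambda);A]\le\rho P(A).$$
Since $G(v)<\lambda v$ for $v>u$, the first identity forces $P(A)\le u$.

Let $h(l)=g(l/\lambda)-\beta(\lambda-l)$, with $\beta$ chosen so that $h(c)=0$. The function $h$ is convex and also vanishes at $\lambda$. So $h\le0$ on $[c,\lambda]$ and $h\ge0$ on $(0,c]$. Because $A\supset\{L>\lambda\}$,
$$\int_Ig(w/\lambda)=\int_Ih(w)=\mathbb E[h(L);L>c]\le\mathbb E[h(L);A]=\mathbb E[g(L/\lambda);A]\le\rho u .$$

For $I=(u,1)$ the argument is the same, with $\lambda<\min\{1,c\}$, $A\supset\{L<\lambda\}$ and $P(A)\le1-u$. $\square$

Call a profile *attainable* if its curve is a uniform limit of curves of stable confounders with scalar $U$. A scalar confounder embeds in any $\mathbb R^k$. Let $\pi_\theta$ be the law of $s^{\theta-1}$ for $s$ uniform on $(0,1)$. The Cressie–Read family consists of $f_r(t)=(t^r-rt+r-1)/\{r(r-1)\}$ and its limits at $r=0$ and $r=1$. It includes KL and, up to a constant factor, $\chi^2$.

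**Proposition 1.**

*(a) For one-directional Cressie–Read constraints, every $w\in\mathcal W$ is attainable.*

*(b) For any $f$ and $\theta\in(0,1]$ with $d(\pi_\theta)\le\rho$, the profile $\theta s^{\theta-1}$ is attainable.*

The proof is in Appendix A. JRZ's choice $U=Y(1)$ need not be stable, so we instead spread the confounder over a hierarchy of widely separated scales.

### 2.4 Related work

Frauen et al. (2024) compute $f$-sensitivity bounds for general causal queries, and Zhang and Zhao (2026) obtain sharp bounds under a second-moment constraint averaged over $X$. Both impose the constraint for one adjustment set. Dalal et al. (2026) show, in linear regression, that adjusting for proxies can amplify sensitivity. We know of no work that imposes a divergence bound across measurements of the confounder.

Our tools come largely from the theory of weights. A bound on $d(\mu_I)$ over all intervals is a reverse Hölder or Muckenhoupt condition. Such conditions improve themselves (Gehring, 1973), as do their analogues for continuous martingales (Kazamaki, 1994). The three exponents tabulated in Section 3.2 are known for weights on an interval: see Korenovskii (2007) for $\chi^2$ and total variation, and Beznosova and Reznikov (2011) for KL.

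The closest result is that of Slavin and Zatitskii (2019), who transfer interval estimates for BMO and $A_p$ to heat-kernel averages of Lebesgue measure. Lemma 1 allows any law of $U$ and any $f$, and Proposition 1 supplies a converse.

Several ideas in the proofs are borrowed. Lemma 1 combines a rearrangement argument of Klemes and Korenovskii (see Korenovskii, 2007) with the observation process of stochastic localization (Eldan, 2013). Proposition 1 uses Vasyunin's splitting lemma and a standard truncation, both stated for KL in Beznosova and Reznikov (2011). Its induction over a tree follows Stolyarov and Zatitskiy (2019), with a different gluing step for Gaussian weights. Extremizers made of two constant pieces and a self-similar piece appear in Vasyunin and Volberg (2014).

To our knowledge, the converse for Gaussian measurements, the exponent for arbitrary $f$, the inequality in Theorem 3, and the resulting causal bounds and rates are new.

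## 3 Sensitivity analysis under the stable model

### 3.1 Bounds on the treatment effects

Let $\mu^+(x)$ be the supremum of $\mathbb E[Y(1)\mid X=x,T=0]$ over stable super-populations that match the observed law. Lower bounds follow by negating the outcome, and bounds for $Y(0)$ by exchanging the groups.

Under $P$ and $Q$ we write $Y$ for $Y(1)$. Let $S(y)=P(Y>y)$, and let $q$ be the nonincreasing rearrangement of $Y$ under $P$. For a profile $w$, set
$$\Psi(w)=\int_0^1w(s)q(s)\,ds=\mathbb E_PY+\int_{\mathbb R}\{G(S(y))-S(y)\}\,dy .$$

**Theorem 1.** *We have*
$$\sup_{w\text{ attainable}}\Psi(w)\ \le\ \mu^+(x)\ \le\ \sup_{w\in\mathcal W}\Psi(w),$$
*with equality throughout for one-directional Cressie–Read constraints. The sharp upper bound on $\mathbb E[Y(1)\mid T=0]$ is $\mathbb E[\mu^+(X)\mid T=0]$.*

Subtracting $\mathbb E[Y\mid T=0]$ gives the sharp upper bound on the average treatment effect on the controls. The right-hand program is convex. Its objective is linear, and each constraint reads $\int_Iw_I\,g(w/w_I)\le\rho\int_Iw$, whose left side is convex in $w$. JRZ's program keeps only the constraint $I=(0,1)$. The proofs for this section are in Appendix B.

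### 3.2 Rare outcomes and heavy tails

Define
$$\gamma=\inf\{\theta\in(0,1]:d(\pi_\theta)\le\rho\}.$$
The profile $\theta s^{\theta-1}$ turns a survival function $S$ into $S^\theta$. Thus $\gamma$ is the smallest constant hazard ratio within the budget $\rho$. Write $\bar G(p)$ for $\mu^+(x)$ when the observed outcome is Bernoulli$(p)$.

**Theorem 2.** *For every $f$ and every $\theta\in(0,\gamma)$, there is $C=C(f,\rho,\theta)$ such that, for all nonnegative outcomes,*
$$\int_0^\infty S(y)^\gamma\,dy\ \le\ \mu^+(x)\ \le\ C\int_0^\infty S(y)^\theta\,dy .$$
*The lower bound also holds when $\gamma=0$, with $0^0=0$. In particular, $\bar G(p)=p^{\gamma+o(1)}$ as $p\to0$.*

A moment of any order above $1/\gamma$ therefore makes the bound finite, and no order below $1/\gamma$ suffices. In the following examples the first direction dominates, so both versions have the same $\gamma$.

| $f(t)$ | JRZ bound as $p\to0$ | Exponent $\gamma$ |
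|---|---|---|
| $t\log t$ | $\sim\rho/\log(1/p)$ | $1/\gamma-1+\log\gamma=\rho$ |
| $(t-1)^2$ | $\sim\sqrt{\rho p}$ | $\gamma=1+\rho-\sqrt{\rho+\rho^2}$ |
| $\lvert t-1\rvert/2$, with $\rho<1$ | $p+\rho$ | $(1-\gamma)\gamma^{\gamma/(1-\gamma)}=\rho$ |

Even total variation, which by itself gives no control of rare events, yields a power law once it is stable.

### 3.3 From the primal to a dual bound

From now on $f$ generates the KL divergence. Put $\kappa=1/\gamma-1$, so that $\kappa-\log(1+\kappa)=\rho$. JRZ's upper bound is
$$\mu^+_{\rm JRZ}(x)=\inf_{\alpha>0}\big\{\alpha\rho+\alpha\log\mathbb E_Pe^{Y/\alpha}\big\}.$$
It comes from the Donsker–Varadhan inequality $\mathbb E_Q\psi\le\rho+\log\mathbb E_Pe^\psi$, which charges $\rho$ however small $\psi$ is. Stability removes this fixed charge.

**Theorem 3.** *Under the stable KL condition, every function $\psi\ge0$ of $(U,Y)$ satisfies*
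$$\mathbb E_Q\psi\le\Lambda(\mathbb E_Pe^\psi-1),\qquad
\Lambda(\zeta)=\begin{cases}\kappa^{1-\gamma}\zeta^\gamma,&0\le\zeta\le\kappa,\\ \rho+\log(1+\zeta),&\zeta\ge\kappa.\end{cases}$$

The function $\Lambda$ is concave, differentiable on $(0,\infty)$, and at most $\rho+\log(1+\zeta)$. Take $\psi=(Y-\eta)_+/\alpha$ and bound $\Lambda$ by a tangent line. For $\vartheta=(\alpha,\eta,\zeta)$ with $\alpha,\zeta>0$, this gives the loss
$$\ell(\vartheta,y)=\eta+\alpha\Big\{\Lambda(\zeta)+\Lambda'(\zeta)\big(e^{(y-\eta)_+/\alpha}-1-\zeta\big)\Big\},$$
which satisfies $\mu^+(x)\le\mathbb E_P\,\ell(\vartheta,Y)$ for every $\vartheta$.

As with JRZ's dual loss, a poorly fitted $\vartheta(x)$ still gives a valid bound. Letting $\eta\to-\infty$ shows that the minimal risk is at most $\mu^+_{\rm JRZ}(x)$. It equals $\mu^+(x)$ in cases (a) and (c) below.

### 3.4 Closed forms

Let $\Gamma>1$ solve $\Gamma\log\Gamma/(\Gamma-1)=1+\kappa$, and put
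$$a=\frac{\kappa}{\Gamma-1},\qquad b=\frac{\kappa}{\log\Gamma}.$$
Then $1-a+a\Gamma=1/\gamma$, $b=\gamma\Gamma a$, and $0<a<b<1$.

**Theorem 4.** *Consider the stable KL condition.*

*(a) If $Y$ is Bernoulli$(p)$ under $P$ with $0<p\le a$, then*
$$\mu^+(x)=b\,(p/a)^\gamma .$$
*In the two-directional version, the sharp lower bound is $a\,(p/b)^{1/\gamma}$.*

*(b) Suppose $Y$ has decreasing hazard under $P$. That is, $Y$ is distributed as $\varphi(E)$, with $E$ standard exponential and $\varphi$ convex, nondecreasing and zero at zero. Then*
$$\mu^+(x)=\int_0^\infty S(y)^\gamma\,dy .$$

*(c) If $Y$ has a log-concave density under $P$, then $\mu^+(x)=\mu^+_{\rm JRZ}(x)$ in the one-directional version. For Gaussian $Y$ this holds in both versions.*

Case (b) covers Pareto laws, mixtures of exponentials, and Weibull and gamma laws with shape at most one. Its value is the proportional hazards premium of Wang (1995). Case (c) shows that stability changes nothing in JRZ's Gaussian simulations. The exponential law belongs to both cases.

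## 4 Theoretical guarantees

Consider one stratum with $n$ independent treated outcomes, and regard $\mu^+$ as a functional of their law. Let $\hat\mu^+$ be its value at the empirical law.

**Theorem 5.** *Under the stable KL condition, if $Y\ge0$ and $\mu^+<\infty$, then*
$$\mathbb E|\hat\mu^+-\mu^+|\le a^{-\gamma}\int_{\{y\ge0:\,S(y)>0\}}\min\big\{2S^\gamma,\ n^{-1/2}S^{\gamma-1/2}\big\}\,dy. \tag{2}$$
*Over all laws on $[0,1]$, the minimax mean absolute error for $\mu^+$ has exact order $n^{-\min\{\gamma,1/2\}}$, and $\hat\mu^+$ attains it. For $\mu^+_{\rm JRZ}$, the minimax error is at least $c(\rho)/\log n$ for large $n$, with $c(\rho)>0$.*

The proof is in Appendix C. The root-$n$ condition $\gamma\ge1/2$ is equivalent to $\rho\le1-\log2\approx0.307$. When $\rho<1-\log2$, (2) also gives the root-$n$ rate for lognormal outcomes, whose JRZ bound is infinite.

## 5 Numerical illustration

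We return to Example 1. The table gives the smallest KL level $\rho$ at which the upper bound reaches $9p$. The second row is evaluated from Theorem 4(a).

| Baseline risk $p$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ |
|---|---|---|---|---|
| Original condition | 0.12 | 0.012 | 0.0012 | 0.00012 |
| Stable condition | 0.20 | 0.073 | 0.037 | 0.023 |

The second row can be read without assuming stability. Any confounder that explains the association must leave at least that much divergence, up to an arbitrarily small amount, in some stratum of some noisy measurement of itself.

As $\rho\to0$, we have $a,b\to1/2$ and $1-\gamma\sim\sqrt{2\rho}$. Explaining a fixed risk ratio $R>1$ therefore requires
$$\rho\sim\frac12\Big(\frac{\log R}{\log(1/p)}\Big)^2\qquad(p\to0).$$

For a heavy tail, take $S(y)=(1+y)^{-3}$, which has mean $0.5$. The JRZ bound is infinite for every $\rho>0$. At $\rho=0.01$, the sharp stable bound is $1/(3\gamma-1)\approx0.62$.

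## 6 Discussion

Requiring the $f$-sensitivity model to survive noisy adjustment adds no sensitivity parameter. For KL, it leaves the Gaussian bounds intact and changes the order of the bounds for rare and heavy-tailed outcomes. It is a stronger assumption than JRZ's, and it constrains strata of small probability as well.

**Tightness.** We proved that the program in Theorem 1 is exact only for one-directional Cressie–Read constraints. In other cases it is valid and has the correct exponent. For two-directional KL it is also exact in Theorem 4(a), (b) and the Gaussian case. We do not know whether it is exact in general.

**Other measurements.** Lemma 1 uses only that $M_t$ moves continuously from $1$ to $L$ and that the condition holds where $M_t$ first hits each level. The upper bounds therefore apply to any measurement scheme with these properties.

**Inference with covariates.** The loss in Section 3.3 has the form used by JRZ's debiasing procedure. We have not analyzed the resulting estimator, and Theorem 5 concerns a single stratum.

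## A Proofs for identification sets

We use two standard facts. The curve of a law means the curve of its normalized nonincreasing quantile function.

- **(D1)** If the curve of $\mu$ lies below that of $\mu'$, then $d(\mu)\le d(\mu')$ (Hardy–Littlewood–Pólya). In particular, collapsing part of a law to that part's mean does not increase $d$.
- **(D2)** On laws supported in a fixed compact $\mathcal K\subset(0,\infty)$, $d$ is uniformly continuous for weak convergence, and hence in total variation.

### A.1 Constructing stable confounders

Call a profile *splittable* if it takes values in a compact interval $\mathcal K\subset(0,\infty)$ and the following holds for each $\epsilon>0$. By repeatedly cutting intervals in two, $(0,1)$ can be divided into finitely many intervals of length at most $\epsilon$, so that at each cut $I=I'\cup I''$, all mixtures of $\mu_{I'}$ and $\mu_{I''}$ have $d\le\rho+\epsilon$.

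**Lemma 2.** *A splittable profile is attainable.*

*Proof.* Fix $\epsilon$ and the resulting binary tree of intervals. Replace $w$ by its mean on each leaf. Since $w$ is monotone and bounded, this changes it by $O(\epsilon)$ in $L^1$.

Write $\mu_v$ and $m_v$ for the new law and mean at a node $v$. If $v$ has children $A$ and $B$, then $\mu_v=\omega\mu_A+(1-\omega)\mu_B$ for some $\omega\in(0,1)$. By (D1),
$$\text{every mixture of }\mu_A,\ \mu_B,\ \delta_{m_A},\ \delta_{m_B},\ \delta_{m_v}\text{ has }d\le\rho+\epsilon. \tag{3}$$

We need three definitions.

- A *layout* for $v$ is a positive step probability density on a bounded interval, together with a step function $\lambda$ from that interval to $\mathcal K$, called the label.
- Its *$\eta$-padding* extends it to $\mathbb R$ with constant density $\eta$ and label $m_v$.
- A *view* is the law of the label after multiplying the padded density by a $N(z,\sigma^2)$ density and normalizing.

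*Claim.* For each node $v$ and $\epsilon_1>0$, there are a layout and $\eta_0>0$ such that (i) the law of the label is within $\epsilon_1$ of $\mu_v$ in total variation, and (ii) for $0\le\eta\le\eta_0$, all views have $d\le\rho+\epsilon+\epsilon_1$.

For a leaf, use a constant label. For another node, take layouts for $A$ and $B$ with a small tolerance $\epsilon_2$. Let $R$ be large enough that both lie in $[-R/4,R/4]$. Translate them by $-R$ and $R$, and weight them by $\omega$ and $1-\omega$. Fill the rest of $[-3R,3R]$ with density $R^{-2}$, labelled $m_A$ left of zero and $m_B$ right of zero.

The total mass is $1+O(1/R)$, and normalizing it only rescales $\eta_0$. So (i) holds for small $\epsilon_2$ and large $R$.

For (ii), pad with any $\eta\le R^{-2}$. For large $R$, the density is bounded above independently of $R$, and it is at least $R^{-2}$ on $[-3R,3R]$. By symmetry, take $z\ge0$. There are four cases, and each $o(1)$ below is uniform as $R\to\infty$.

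1. *$\sigma\le R^{3/4}$ and $|z-R|\le R/2$.* The normal law gives mass at most $2e^{-\sqrt R/8}=o(R^{-2})$ to the complement of $(0,2R)$. On $(0,2R)$, our density is proportional to the $R^{-2}/(1-\omega)$-padding of the layout for $B$. So the view is within $o(1)$ of a view covered by the induction hypothesis.

2. *$\sigma\le R^{3/4}$, $z\le3R$ and $|z-R|>R/2$.* The two translated layouts receive weight $O(e^{-\sqrt R/32})$, while the total weight is at least $R^{-2}/3$. So the view is within $o(1)$ of a mixture of the point masses in (3).

3. *$\sigma>R^{3/4}$ and $z\le\sigma^2R^{-1/4}$.* On $[-3R,3R]$, the logarithmic derivative of the normal density is at most $3R^{-1/2}+R^{-1/4}$ in absolute value. That density is therefore constant up to a factor $1+o(1)$ on each translated layout, whose length is fixed. So the view is within $\epsilon_2+o(1)$ of a mixture in (3).

4. *All other $(z,\sigma)$.* Here $z>3R$ and $z/\sigma^2\ge R^{-1/2}$. The logarithmic derivative is then at least $R^{-1/2}/3$ on $(-\infty,2R]$. The translated layouts lie left of $5R/4$, so they receive at most $2Re^{-\sqrt R/12}$ times the weight of $[3R/2,2R]$. The view is again within $o(1)$ of a mixture of the point masses in (3).

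By (D2), choosing $\epsilon_2$ small and then $R$ large proves the claim.

Apply the claim at the root with $\epsilon_1=\epsilon$ and $\eta=0$, and give $U$ the resulting density under $P$. For $t\in(0,1)$, let $L$ be proportional to $1-t+t\lambda(U)$. In a view where the label has mean $m$, the normalized odds ratio is
$$1-t'+t'\lambda/m,\qquad t'=\frac{tm}{1-t+tm}\le\bar t<1,$$
where $\bar t$ depends only on $t$ and $\mathcal K$. By convexity, its divergence is at most $\bar t(\rho+2\epsilon)$, which is at most $\rho$ for small $\epsilon$. Thus (1) holds. Letting $\epsilon\to0$ and then $t\to1$, the curves converge uniformly to that of $w$. $\square$

### A.2 Proof of Proposition 1(a)

*Step 1: truncation.* Replace $w$ by $\phi(w)=\min\{\max\{w,c\},1/c\}$ and renormalize. Since $\phi(l)/l$ is nonincreasing, on any tail the normalized versions of $w$ and $\phi(w)$ cross at most once, with $w$ the larger at first. By (D1), the new profile lies in $\mathcal W$. It converges to $w$ in $L^1$ as $c\to0$. So we may assume that $w$ takes values in a compact $\mathcal K\subset(0,\infty)$.

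*Step 2: every interval $I$ has $d(\mu_I)\le\rho$.* By continuity of tail averages, $I$ lies in a tail $J$ with $w_J=w_I$. This tail has the form $(0,u)$ if $w_I\ge1$, and $(u,1)$ otherwise.

Assume $w$ is not constant on $I$, and consider the chord of $l\mapsto g(l/w_I)$ over $[\inf_Iw,\sup_Iw]$. The function lies below the chord at values taken on $I$, and above its extension at values taken on $J\setminus I$. Both sets have mean $w_I$, unless the second is null. Hence $d(\mu_I)\le d(\mu_J)\le\rho$.

*Step 3: splitting.* Put $\rho'=\rho+\epsilon$ and $m=\mathbb EV$. The set of laws with $d>\rho'$ is convex, as its defining inequality shows in each case:

- For $r=1$, it is $\mathbb E[V\log V]>m\log m+\rho'm$.
- For $r=0$, it is $\log m-\mathbb E\log V>\rho'$.
- Otherwise, it is $c_r\mathbb EV^r>(\rho'+c_r)m^r$ with $c_r=1/\{r(r-1)\}$. Either the right side is convex in $m$, or the set is empty.

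By (D2), choose $\delta\in(0,1/2)$ so that a change of $\delta$ in total variation changes $d$ by at most $\epsilon$. Cut an interval $I$ at relative position $t\in[\delta,1-\delta]$ into a left part $I'$ and a right part $I''$. The set
$$B_t=\{s\in[0,1]:d(s\mu_{I'}+(1-s)\mu_{I''})>\rho'\}$$
is an interval, and it omits $t$ by Step 2.

Hence the sets $\{t:B_t\cap[0,t)\neq\emptyset\}$ and $\{t:B_t\cap(t,1]\ne\emptyset\}$ are disjoint. They are relatively open by continuity. By the choice of $\delta$, the first omits $\delta$ and the second omits $1-\delta$. By connectedness they do not cover $[\delta,1-\delta]$, so some $B_t$ is empty. Repeating such cuts shows that $w$ is splittable, and Lemma 2 applies. $\square$

### A.3 Proof of Proposition 1(b)

**Lemma 3.** *Let $w$ be a profile bounded away from $0$ and $\infty$, and let $u_0\in(0,1]$. Suppose that:*

*(i) $w$ takes at most two values on $(0,u_0)$, and every law on those values has $d\le\rho$;*

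*(ii) $w$ is continuous on $[u_0,1)$, and for each $u$ in that interval every mixture of $\mu_{(0,u)}$ and $\delta_{w(u)}$ has $d\le\rho$.*

*Then $w$ is attainable.*

*Proof.* Cut short intervals off the right end until $(0,u_0)$ remains. By (ii), (D2) and uniform continuity of $w$, sufficiently short cuts have $d\le\rho+\epsilon$ for all mixtures. By (i), all cuts inside $(0,u_0)$ are allowed. Now apply Lemma 2. $\square$

Take $w(s)=\theta s^{\theta-1}$ on $[u_0,1)$ and $w=u_0^{\theta-1}$ on $(0,u_0)$. Condition (i) is trivial. By (D1) and scale invariance, (ii) follows if $d(t\pi_\theta+(1-t)\delta_1)\le d(\pi_\theta)$ for all $t\in[0,1]$. On $[0,t]$, the curve of this mixture is
$$u^\theta\,\frac{t^{1-\theta}}{\theta+(1-\theta)t}\le u^\theta,$$
by the arithmetic–geometric mean inequality. On $[t,1]$ it is linear, so it stays below the concave function $u^\theta$. Now (D1) gives (ii). Letting $u_0\to0$ completes the proof. $\square$

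## B Proofs for the bounds

### B.1 Proof of Theorem 1

For any confounder, $Q(Y>y)\le G(S(y))$, so $\mathbb E_QY\le\Psi(w)$. Lemma 1 gives the upper bound.

Conversely, take the two laws of $U$ belonging to any stable confounder, and keep the observed law of $(X,T)$. Using independent randomization at atoms, construct from $U$ a variable $s$ that is uniform under $P$ and satisfies $L=w(s)$. Set $Y(1)=q(s)$, and draw $Y(0)$ independently from the observed control law at $x$. This super-population satisfies Assumption 1, is stable, matches the observed law, and has $\mathbb E_QY=\Psi(w)$.

Thus $\mu^+(x)$ is the supremum of $\Psi$ over profiles of stable confounders. Since $G(u)\ge u$, Fatou's lemma makes $\Psi$ lower semicontinuous in $G$. This gives the lower bound, and Proposition 1(a) gives the equality.

Lower semicontinuity also lets us restrict the supremum to a countable dense family of stable curves that does not depend on $x$. Near-maximizers can therefore be chosen measurably in $x$, which proves the last statement. $\square$

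### B.2 Proof of Theorem 2

For $Y\ge0$ we have $\Psi(w)=\int_0^\infty G(S(y))\,dy$. The lower bound follows from Proposition 1(b) and monotone convergence, as $\theta$ decreases to $\gamma$ through values with $d(\pi_\theta)\le\rho$.

Now let $0<\theta<\gamma$ and $v_\theta(s)=\theta s^{\theta-1}$. Some $g\in\mathcal F$ has $\int g(v_\theta)>\rho$. By monotone convergence, the same holds for some $\tilde g\le g$ that is a maximum of finitely many tangent lines. The right derivative of $\tilde g$ at $v_\theta(s)$ has the form $c_0+\sum_jc_j\mathbf 1\{s\le s_j\}$, with finitely many $c_j>0$ and $s_j\in(0,1)$.

Take $w\in\mathcal W$ and $u\in(0,1]$, and put $v(s)=u\,w(us)/G(u)$. Both $v$ and $v_\theta$ integrate to one, so convexity gives
$$\rho\ \ge\int\tilde g(v)\ \ge\int\tilde g(v_\theta)+\sum_jc_j\Big\{\frac{G(us_j)}{G(u)}-s_j^\theta\Big\}.$$
Hence $G(us_j)<s_j^\theta G(u)$ for some $j$.

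Iterating from $u=1$ gives a sequence $u_i\downarrow0$ with $G(u_i)\le u_i^\theta$ and $u_{i+1}\ge s_*u_i$, where $s_*=\min_js_j$. By monotonicity, $G(p)\le(p/s_*)^\theta$ for all $p$. Theorem 1 now gives the upper bound. $\square$

### B.3 Proof of Theorem 3

By Lemma 1 and the rearrangement inequality, it suffices to show that
$$\int_0^1w\psi\le\Lambda(\zeta),\qquad\zeta=\int_0^1(e^\psi-1), \tag{4}$$
for $w\in\mathcal W$ and nonincreasing $\psi\ge0$. By monotone convergence we may take $\psi$ bounded. The case $\zeta\ge\kappa$ is the Donsker–Varadhan inequality, and $\zeta=0$ is trivial. So let $0<\zeta<\kappa$.

Put $v=e^\psi-1$ and $h(u)=u^{-1}\int_0^uv$. Then $h$ is nonincreasing, $h\ge v$, $h(1)=\zeta$, and $uh'=v-h$ almost everywhere. Let $u_1=\inf\{u:h(u)<\kappa\}$ and $\bar h=\min\{h,\kappa\}$. Define the test function
$$\chi=(1-\gamma)\log\bar h+\log(1+\kappa v/\bar h).$$
For $u>u_1$,
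$$\int_0^ue^\chi=u\,h(u)^{1-\gamma}/\gamma .$$
Indeed, both sides have derivative $h^{1-\gamma}(1+\kappa v/h)$, and they agree as $u\downarrow u_1$ because $1+\kappa=1/\gamma$.

Apply the Donsker–Varadhan inequality to $\chi$ on the tail $(0,u)$. Since $\rho-\log\gamma=\kappa$, it gives
$$\Phi(u):=\int_0^uw(s)\{\chi(s)-(1-\gamma)\log h(u)\}\,ds\le\kappa G(u).$$
Thus $\gamma\Phi\le(1-\gamma)G$. Since $h'\le0$, almost everywhere on $(u_1,1)$ we have
$$(h^\gamma\Phi)'=h^\gamma w\log(1+\kappa v/h)-h^{\gamma-1}h'\{(1-\gamma)G-\gamma\Phi\}\ \ge\ h^\gamma w\log(1+\kappa v/h).$$

The function $t^{-\gamma}\log(1+t)$ is nondecreasing on $(0,\kappa]$, because there $t/(1+t)\ge\gamma t\ge\gamma\log(1+t)$. Comparing its values at $v$ and at $\kappa v/h\in[v,\kappa]$ gives $(h^\gamma\Phi)'\ge\kappa^\gamma w\psi$.

Finally, $h^\gamma\Phi\to\kappa^\gamma\int_0^{u_1}w\psi$ as $u\downarrow u_1$. Integrating,
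$$\kappa^\gamma\int_0^1w\psi\le\zeta^\gamma\Phi(1)\le\kappa\zeta^\gamma ,$$
which is (4). $\square$

### B.4 Proof of Theorem 4

**(a)** Apply Theorem 3 to $\psi=Y\log\Gamma$. Then $\mathbb E_Pe^\psi-1=\kappa p/a\le\kappa$, which gives $Q(Y=1)\le b(p/a)^\gamma$.

For sharpness, put $u_0=p/a$ and
$$w(s)=\begin{cases}\Gamma\gamma u_0^{\gamma-1},&s<p,\\ \gamma u_0^{\gamma-1},&p\le s<u_0,\\ \gamma s^{\gamma-1},&s\ge u_0.\end{cases}$$
This is a profile with $G(p)=bu_0^\gamma$. We verify Lemma 3 for both directions of KL.

A law on $\{1,\Gamma\}$ with mean $m$ has forward divergence $(1+\kappa)(1-1/m)-\log m$. The maximum is $\rho$, at $m=1+\kappa$. Its reverse divergence is the forward divergence of another two-point law with ratio $\Gamma$. This proves (i).

For (ii), let $\beta=(1-a)\delta_1+a\delta_\Gamma$. The laws $\beta$ and $\pi_\gamma$ both have $\mathbb EV=1+\kappa$ and $\mathbb E[V\log V]=\kappa(1+\kappa)$. The inequality $\sqrt\Gamma\log\Gamma\le\Gamma-1$ gives $(1+\kappa)^2\le\Gamma$, so
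$$\mathbb E_\beta\log V=\frac{\kappa(1+\kappa)}\Gamma\le\frac\kappa{1+\kappa}=\mathbb E_{\pi_\gamma}\log V .$$
For $u\ge u_0$, let $\nu$ be the law of $w(s)/w(u)$ with $s$ uniform on $(0,u)$. It is obtained from $\pi_\gamma$ by replacing a rescaled copy of $\pi_\gamma$, of mass $u_0/u$, with the same rescaling of $\beta$. Thus $\nu$ has the same $\mathbb EV$ and $\mathbb E[V\log V]$ as $\beta$, and $\mathbb E_\nu\log V\ge\mathbb E_\beta\log V$.

It follows that $t\nu+(1-t)\delta_1$ has the same forward divergence as $t\beta+(1-t)\delta_1$, and no larger reverse divergence $\log\mathbb EV-\mathbb E\log V$. The latter law lives on $\{1,\Gamma\}$, so (ii) holds.

For the lower bound, note that the two-directional condition is symmetric in $P$ and $Q$. If $Q(Y=1)=p'\le p$, exchanging the groups gives $p\le b(p'/a)^\gamma$, that is, $p'\ge a(p/b)^{1/\gamma}$.

Conversely, let $a(p/b)^{1/\gamma}<p'<p$. By sharpness with the groups exchanged, some stable confounder admits an event with $Q$-probability $p'$ and $P$-probability at least $p$. Mixing its indicator with an independent Bernoulli$(p')$ variable makes the $P$-probability exactly $p$.

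**(b)** Here $q(s)=\varphi(\log(1/s))$, and $\varphi$ is a nonnegative mixture of the functions $(\cdot-t)_+$ with $t\ge0$. Apply (4) to $\psi(s)=(1-\gamma)(\log(1/s)-t)_+$, for which $\zeta=\kappa e^{-t}$. This gives
$$\int_0^1w(s)(\log(1/s)-t)_+\,ds\le e^{-\gamma t}/\gamma .$$
The profile $\gamma s^{\gamma-1}$ achieves equality for every $t$. It is attainable by Proposition 1(b), and its value is $\int_0^\infty S^\gamma$.

**(c)** Let $P_t\propto e^{ty}P$. Then $\mathrm{KL}(P_\theta\|P)=\int_0^\theta t\operatorname{Var}_{P_t}(Y)\,dt$. This tends to infinity as $\theta$ approaches the right end of the domain of the cumulant function, for one of two reasons:

- If that end is finite, it lies outside the domain, because an integrable log-concave function has an exponential moment. The cumulant function and its derivative then diverge.
- If it is infinite, the tilts concentrate on sets of vanishing $P$-probability.

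Choose $\theta$ with $\mathrm{KL}(P_\theta\|P)=\rho$. Equality holds in the Donsker–Varadhan inequality for $\psi=\theta Y$, so $P_\theta$ has mean $\mu^+_{\rm JRZ}(x)$.

Restricting a log-concave density to a half-line $H$ does not increase its variance (Heckman and Honoré, 1990, Proposition 1). Every $P_t$ is log-concave, so the divergence within $H$ is $\int_0^\theta t\operatorname{Var}_{P_t}(Y\mid H)\,dt\le\rho$. The profile of $dP_\theta/dP$ therefore lies in $\mathcal W$, and Theorem 1 applies.

For Gaussian $Y$, take $U=Y(1)$ and $Q=P_\theta$. Given $W_\sigma$, both divergences equal $\theta^2\operatorname{Var}(U\mid W_\sigma)/2\le\rho$. $\square$

## C Proof of Theorem 5

By Theorem 4(a), every stable curve satisfies $G(u)\le(u/a)^\gamma$ on $[0,1]$. It is also concave and nondecreasing with $G(0)=0$. Hence, for $s>0$,
$$|G(t)-G(s)|\le|t-s|\,G(s)/s\le a^{-\gamma}s^{\gamma-1}|t-s| .$$
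Let $S_n$ be the empirical survival function. Since $\mu^+$ is the supremum of $\int G(S)$ over stable curves,
$$|\hat\mu^+-\mu^+|\le a^{-\gamma}\int_{S>0}S^{\gamma-1}|S_n-S|\,dy$$
almost surely. The bound $\mathbb E|S_n-S|\le\min\{2S,\sqrt{S/n}\}$ gives (2). The integrand in (2) is at most $2n^{-\min\{\gamma,1/2\}}$, which proves the upper rate on $[0,1]$.

The lower bounds use Le Cam's two-point method. Samples of size $n$ from Bernoulli$(0)$ and Bernoulli$(p_n)$, with $p_n=1/(2n)$, have laws within total variation $1/2$. By Theorem 4(a), their values of $\mu^+$ differ by $b(p_n/a)^\gamma$ for large $n$. This gives the rate $n^{-\gamma}$.

The pair Bernoulli$(a/2)$ and Bernoulli$(a/2+c/\sqrt n)$, with $c$ small, gives the rate $n^{-1/2}$, because $p\mapsto b(p/a)^\gamma$ has positive derivative.

For JRZ's bound, use the first pair again and put $p'=\rho/\log(2n)$. For large $n$ we have $p_n\le p'\le1$, so the divergence of Bernoulli$(p')$ from Bernoulli$(p_n)$ is at most $p'\log(1/p_n)=\rho$. The two values of $\mu^+_{\rm JRZ}$ therefore differ by at least $\rho/\log(2n)$. $\square$
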